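# Optimal feedback in mean-variance hedging under convex trading constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We describe the dynamic structure of constrained mean-variance hedging in a semimartingale model with jumps. Prices are locally square-integrable $\mathcal E$-local martingales for a regular $\mathcal E$ satisfying the reverse Hölder inequality $R_2$. The constraints are predictable, closed, convex and feasible, with closed projection on the predictable range. For every square-integrable claim, the optimal strategy is, up to redundant positions, a predictable function of current wealth. This feedback is locally in the Sobolev space $H^1$, hence locally Hölder continuous of order $\frac12$, and no better modulus holds in general. The closed-loop wealth equation has exactly one solution for every initial time and capital. After a translation which makes the zero position feasible, the feedback is the pointwise minimiser in a backward stochastic Bellman equation. The value field is its only solution in a class of uniformly convex fields with continuous minimisers.

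*Keywords:* Mean-variance hedging; constraints; feedback; pathwise uniqueness; Bellman equation

2020 Mathematics Subject Classification: Primary 91G10; 93E20; 60G48; 60H15

## 1. Introduction

Mean-variance hedging looks for the self-financing strategy whose final wealth is closest in $L^2$ to a given payoff. A full solution should show that this strategy exists, and give a rule telling the investor what to hold at her current wealth. Without constraints, both are available in general semimartingale models, and the rule is affine [3]. For cone constraints and constant payoffs, it is piecewise linear [6], [7]. For general convex constraints, such as position limits, Czichowsky and Schweizer [5] established existence and convex duality. But homogeneity is then lost, and they point out in [6, Section 2] that the dynamic behaviour of the solution becomes hard to describe. This paper supplies the missing rule.

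To be precise, let $S$ be an $\mathbb R^d$-valued semimartingale, let $C(\omega,t)\subseteq\mathbb R^d$ be closed and convex, and let $H\in L^2(\mathrm P)$. The problem is to

$$\text{minimise } \mathrm E\Big[\Big(x+\int_0^T\vartheta_t\,\mathrm dS_t-H\Big)^2\Big]\quad\text{over square-integrable $C$-valued strategies }\vartheta .$$

We impose exactly the hypotheses of the duality theorem in [5], recalled in Assumption 2.1. Our main result, Theorem 4.1, gives one predictable field $\phi(\omega,t,x)$ such that, for every initial time and capital, the optimal wealth is the *unique* solution of

$$\mathrm dX_t=\phi(t,X_{t-})\,\mathrm dS_t. \tag{1.1}$$

The field $\phi$ is locally $H^1$ in $x$, with a bound that does not depend on $C$ once $0\in C$. It is therefore locally Hölder continuous of order $\frac12$, the threshold in the Yamada–Watanabe theorem [18]. Theorem 5.1 shows that this cannot be improved. For $0\in C$, Theorem 6.1 identifies $\phi$ as the minimiser in a Bellman equation and gives a verification result. We need no Markov structure, nondegeneracy or smoothness of the data, and the filtration is arbitrary.

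The difficulty is that the formal expression for $\phi$ involves the second derivative $v_{xx}$ of the value field. This is merely bounded and measurable, so the expression cannot even be evaluated along a given wealth process. We get around this with an a priori estimate derived from the functional $\int\sqrt{v_{xx}}\,\mathrm dx$. It remains valid when jumps make optimal wealth processes cross or merge.

Section 2 introduces the conditional problems, and Section 3 proves the a priori estimate. Section 4 constructs the feedback and solves (1.1), and Section 5 contains the example showing sharpness. Section 6 treats the Bellman equation and ends with a comparison to the literature.

## 2. Formulation of the problem

We work on a probability space with a filtration $(\mathcal F_t)_{0\le t\le T}$ satisfying the usual conditions, and refer to [8] for stochastic calculus. Stopping times take values in $[0,T]$. Let $S=S_0+M+A$ be the canonical decomposition of $S\in\mathcal H^2_{\rm loc}(\mathrm P)$. Choose a predictable increasing process $B$, null at $0$, with $\langle M\rangle=\int c\,\mathrm dB$ and $A\ll B$. Passing to $\int(1+B)^{-2}\mathrm dB$, we may take $B\le1$. We write

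$$\mathrm P_B=\mathrm P\otimes B,\qquad\langle\theta,\theta'\rangle_c=\theta^\top c\,\theta',\qquad|\theta|_c^2=\langle\theta,\theta\rangle_c,\qquad\|\vartheta\|^2=\mathrm E\int_0^T|\vartheta|_c^2\,\mathrm dB .$$

Let $\Theta$ be the space of integrands whose gains $G(\vartheta)=\int\vartheta\,\mathrm dS$ are in $\mathcal H^2(\mathrm P)$, and let $\Theta(C)$ consist of its $C$-valued elements. We denote by $\Pi$ the orthogonal projection on the range of $c$.

**Assumption 2.1.** (a) There is a local martingale $N$, null at $0$, such that $S+[S,N]$ is a local martingale, ${}^\tau\mathcal E=\mathcal E(N-N^\tau)$ is a martingale for every stopping time $\tau$, and $\mathrm E[({}^t\mathcal E_T)^2\mid\mathcal F_t]$ is uniformly bounded.

(b) $C$ is a predictable correspondence with closed convex values, $\Theta(C)\ne\varnothing$, and $\Pi C$ is closed $\mathrm P_B$-a.e.

In the language of [4], part (a) says that $\mathcal E(N)$ is regular and satisfies $R_2(\mathrm P)$, and that $S$ is an $\mathcal E$-local martingale. It holds if some equivalent local martingale measure has a density process satisfying $R_2(\mathrm P)$. Assumption 2.1 is in force throughout.

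**Proposition 2.1.** *We have $A=\int c\lambda\,\mathrm dB$ for a predictable $\lambda$, and $K=\int|\lambda|_c^2\,\mathrm dB$ is integrable with bounded jumps. Moreover, $\Theta=\{\vartheta\text{ predictable}:\|\vartheta\|<\infty\}$. There is $\kappa\in(0,1]$ such that, for all $\vartheta\in\Theta$, stopping times $\tau$ and $\xi\in L^2(\mathcal F_\tau)$,*

$$\mathrm E\Big[\sup_tG_t(\vartheta)^2+[G(\vartheta)]_T\Big]\le\|\vartheta\|^2/\kappa,\tag{2.1}$$

$$\kappa\Big(\xi^2+\mathrm E\Big[\int_\tau^T|\vartheta|_c^2\,\mathrm dB\Bigm|\mathcal F_\tau\Big]\Big)\le\mathrm E\Big[\Big(\xi+\int_\tau^T\vartheta\,\mathrm dS\Big)^2\Bigm|\mathcal F_\tau\Big].\tag{2.2}$$

*If $Y$ is a square-integrable martingale with Kunita–Watanabe integrand $\eta$ with respect to $M$, then*

$$\mathrm E[Y_TG_T(\vartheta)]=\mathrm E\int_0^T\langle\vartheta,\eta+Y_-\lambda\rangle_c\,\mathrm dB.\tag{2.3}$$

*Proof.* The structure condition, the $\mathrm{bmo}_2$ property of $\int\lambda\,\mathrm dM$ and the equivalence of $\|\vartheta\|$, $\|G(\vartheta)\|_{\mathcal H^2}$ and $\|G_T(\vartheta)\|_{L^2}$ are in [5, Section 3]. They give the first assertions and (2.1). Formula (2.3) is [5, Lemma 5.3].

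The product of ${}^\tau\mathcal E$ and $\int_\tau^\cdot\vartheta\,\mathrm dS$ is a local martingale with integrable supremum. Hence $\xi=\mathrm E[{}^\tau\mathcal E_T(\xi+\int_\tau^T\vartheta\,\mathrm dS)\mid\mathcal F_\tau]$. As $R_2(\mathrm P)$ extends to stopping times by Fatou's lemma, $\xi^2$ is at most a constant times the right-hand side of (2.2). The norm equivalence for $\mathbb 1_F\mathbb 1_{(\tau,T]}\vartheta$ with $F\in\mathcal F_\tau$ bounds the other term. ∎

From now on, $k$ denotes a constant which depends only on the market, unless we indicate otherwise, and may change from line to line.

We make two normalisations. First, $\vartheta$ and $\Pi\vartheta$ have the same gains, and by measurable selection every predictable $\Pi C$-valued process is the projection of a $C$-valued one. We therefore *replace $C$ by $\Pi C$* and take all integrands with values in the range of $c$, where $|\cdot|_c$ is a norm. Second, we *assume that $0\in C$*. This is achieved by passing to $C-\vartheta^0$ and $H-G_T(\vartheta^0)$ for some $\vartheta^0\in\Theta(C)$. A feedback $\phi$ for the new problem gives the feedback $\vartheta^0_t+\phi(t,x-G_{t-}(\vartheta^0))$ for the original one, with the same local regularity.

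For a stopping time $\tau$ and $\xi\in L^2(\mathcal F_\tau)$, consider the *conditional problem*

$$\mathrm E\Big[\Big(\xi+\int_\tau^T\vartheta\,\mathrm dS-H\Big)^2\Big]=\min_{\vartheta\in\Theta(C)}!$$

The attainable set is convex and closed in $L^2(\mathrm P)$ by [5, Theorem 3.1]. So by (2.2), there is a unique solution $\vartheta^{\tau,\xi}$ vanishing on $[0,\tau]$. Denote its wealth process on $[\tau,T]$ by $X^{\tau,\xi}$ and set

$$Y^{\tau,\xi}_t=\mathrm E[X_T^{\tau,\xi}-H\mid\mathcal F_t],\qquad J(\tau,\xi)=\tfrac12\mathrm E[(Y_T^{\tau,\xi})^2\mid\mathcal F_\tau].$$

Let $\eta^{\tau,\xi}$ be the Kunita–Watanabe integrand of $Y^{\tau,\xi}$. Note that $-Y^{0,x}$ is the dual optimiser of [5, Theorem 5.2].

**Lemma 2.1.** *Let $\sigma\ge\tau$ be stopping times.*

(a) *The solution $\hat\vartheta=\vartheta^{\tau,\xi}$ is characterised by*

$$\langle\vartheta-\hat\vartheta,\ \eta^{\tau,\xi}+Y^{\tau,\xi}_-\lambda\rangle_c\ge0\quad\mathrm P_B\text{-a.e. on }(\tau,T],\text{ for each }\vartheta\in\Theta(C).\tag{2.4}$$

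*It minimises the conditional error given $\mathcal F_\tau$, and its restriction to $(\sigma,T]$ solves the problem for $(\sigma,X_\sigma^{\tau,\xi})$. The solutions for $(\tau,\xi)$ and $(\tau',\xi')$ agree on $\{\tau=\tau',\xi=\xi'\}$.*

(b) *With $D=X^{\tau,\xi'}-X^{\tau,\xi}$ and $\Gamma=Y^{\tau,\xi'}-Y^{\tau,\xi}$, we have*

$$\mathrm E[\Gamma_\sigma(D_\sigma-D_\tau)\mid\mathcal F_\tau]\le0,\qquad\mathrm E[D_T^2\mid\mathcal F_\tau]\le D_\tau^2,\tag{2.5}$$

$$\tfrac\kappa2D_\tau^2\le J(\tau,\xi')-J(\tau,\xi)-Y^{\tau,\xi}_\tau D_\tau\le\tfrac12D_\tau^2.\tag{2.6}$$

*In particular, $\vartheta^{\tau,\xi}$ and $\eta^{\tau,\xi}$ are Lipschitz functions of $\xi\in L^2$ for the norm $\|\cdot\|$.*

(c) *For $x\in\mathbb R$, we have $\frac\kappa2\|\vartheta^{\tau,x}\mathbb 1_{(\tau,\sigma]}\|^2\le\mathrm E[J(\sigma,x)-J(\tau,x)]$.*

*Proof.* (a) Rewrite the variational inequality for the projection by (2.3). Since $\Theta(C)$ is stable under pasting along predictable sets, it is equivalent to (2.4). The other assertions follow from (2.4), pasting and uniqueness.

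(b) Add the two inequalities (2.4) and integrate over $(\tau,\sigma]$ on a set in $\mathcal F_\tau$. This gives the first part of (2.5). For $\sigma=T$, it reads $\mathrm E[D_T^2\mid\mathcal F_\tau]\le D_\tau\mathrm E[D_T\mid\mathcal F_\tau]$, which implies the second part. The middle expression in (2.6) equals

$$\mathrm E\big[Y_T^{\tau,\xi}(D_T-D_\tau)+\tfrac12D_T^2\bigm|\mathcal F_\tau\big],$$

so (2.4) and (2.2) give the lower bound. The upper bound follows by using $\vartheta^{\tau,\xi}$ with initial capital $\xi'$. The Lipschitz property follows from (2.5), (2.2) and $\Gamma_T=D_T$.

(c) As $0\in C$, the strategy $\vartheta^{\sigma,x}$ is feasible for $(\tau,x)$. Expanding the square and using (2.4) and (2.2), we bound the right-hand side from below by $\frac\kappa2\|\vartheta^{\sigma,x}-\vartheta^{\tau,x}\|^2$. ∎

**Lemma 2.2.** *There is a field $v(\omega,t,x)$, adapted and RCLL in $t$ and differentiable in $x$, such that the difference quotients of $v_x(t,\cdot)$ lie in $[\kappa,1]$ and*

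$$v(\tau,\xi)=J(\tau,\xi),\qquad v_x(\tau,\xi)=Y_\tau^{\tau,\xi}\qquad\text{for all }(\tau,\xi).$$

*Each $v(\cdot,x)$ is a submartingale, and $0\le v(t,x)\le\frac12\mathrm E[(x-H)^2\mid\mathcal F_t]$.*

*Proof.* Not trading is allowed, so $J(\tau,x)\le\mathrm E[J(\sigma,x)\mid\mathcal F_\tau]$ for $\tau\le\sigma$. If $\tau_n\downarrow\tau$, the strategies $\vartheta^{\tau,x}\mathbb 1_{(\tau_n,T]}$ show that $\mathrm EJ(\tau_n,x)\to\mathrm EJ(\tau,x)$. Thus $J(\cdot,x)$ has an RCLL version $v(\cdot,x)$. We have $v(\tau,x)=J(\tau,x)$ for finite-valued $\tau$ by Lemma 2.1(a), and then for all $\tau$ by approximation from above.

Fix such versions for rational $x$. By (2.6), outside one null set, $v(t,x)-\kappa x^2/2$ is convex and $v(t,x)-x^2/2$ is concave in $x\in\mathbb Q$ for all $t$. The continuous extension to $\mathbb R$ and its derivative are RCLL in $t$. The two identities follow from Lemma 2.1(a) and (2.6), first for simple $\xi$ and then by continuity. ∎

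We call $v$ the *value field*, and define $v_{xx}(t,x)=\limsup_nn(v_x(t,x+1/n)-v_x(t,x))\in[\kappa,1]$ for every $x$. By Lemma 2.1(a),

$$Y_t^{\tau,\xi}=v_x(t,X_t^{\tau,\xi})\quad\text{for }t\ge\tau.\tag{2.7}$$

## 3. An a priori estimate

Optimal wealth processes started at one time may later merge, so they need not determine a strategy at every level of wealth. We therefore restart them along a partition, and look for a bound on the dependence on $x$ which is uniform over all partitions.

A *predictable field* is a $\mathcal P\otimes\mathcal B(\mathbb R)$-measurable map, where $\mathcal P$ is the predictable $\sigma$-field. Let $w(x)=(1+x^2)^{-2}$. Denote by $\mathbb H$ the Hilbert space of predictable fields $f$, with values in the range of $c$ and locally absolutely continuous in $x$, such that

$$\|f\|_{\mathbb H}^2:=\mathrm E\int_0^T\Lambda_t(f)^2\,\mathrm dB_t<\infty,\qquad\Lambda_t(f)^2:=|f(t,0)|_c^2+\int_{\mathbb R}|f_x(t,x)|_c^2\,w(x)\,\mathrm dx .$$

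By the Cauchy–Schwarz inequality,

$$|f(t,x)-f(t,y)|_c\le(1+R^2)\,\Lambda_t(f)\,|x-y|^{1/2}\quad\text{for }|x|,|y|\le R.\tag{3.1}$$

Here is the idea behind the estimate. By (2.5), the product $D\Gamma$ is a nonnegative supermartingale, and hence so is $\sqrt{D\Gamma}$. For infinitesimally close initial capitals, this is the length element $\sqrt{v_{xx}}\,|\mathrm dx|$. A small perturbation of the square root makes the loss of length control the derivative of the strategy. Set

$$\Phi(\ell)=-2\sqrt\ell+\kappa^{3/2}\ell^2 .$$

**Lemma 3.1.** *For $\ell_0,\ell_1\in[\kappa,1]$, $u\in\mathbb R$ and $y=\ell_1(1+u)-\ell_0$,*

$$(1+u)\Phi(\ell_1)-\Phi(\ell_0)-\Phi'(\ell_0)y-\big(\Phi(\ell_0)-\ell_0\Phi'(\ell_0)\big)u+\frac{uy}{\sqrt{\ell_0}}\ \ge\ \frac{\kappa^4}4\big(u^2+(\ell_1-\ell_0)^2\big).$$

*Proof.* Put $a=\sqrt{\ell_0}$, $b=\sqrt{\ell_1}$, $\delta=\ell_1-\ell_0$ and $z=b(1+u)-a$. The left-hand side equals

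$$(1+u)\big(\Phi(\ell_1)-\Phi(\ell_0)-\Phi'(\ell_0)\delta\big)+\frac{uy}a=\frac{(1+u)(b-a)^2+uy}a+\kappa^{3/2}(1+u)\delta^2=\frac{z^2}a+\kappa^{3/2}\,\frac{a+z}b\,\delta^2 .$$

Since $\sqrt\kappa\le a,b\le1$ and $|\delta|\le1$, this is at least $z^2+\kappa^2\delta^2-\kappa|z\delta|\ge\frac12(z^2+\kappa^2\delta^2)$. Moreover, $|u|=|z+a-b|/b\le|z|/\sqrt\kappa+|\delta|/(2\kappa)$, so that $u^2+\delta^2\le2\kappa^{-4}(z^2+\kappa^2\delta^2)$. ∎

Note that $1+u$ may be negative in Lemma 3.1. This is what allows wealth processes to cross.

We need two facts from analysis. A Lipschitz map from $\mathbb R$ into an $L^2$-space is the Bochner integral of its derivative. It thus has a jointly measurable version which is locally absolutely continuous in $x$, and the two notions of derivative agree for a.e. $x$. We always use such versions. Secondly, if $I$ is a primitive of a bounded Borel function $i$ and $X$ is locally absolutely continuous, then so is $I\circ X$, with derivative $i(X)X'$ a.e. [17].

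**Proposition 3.1.** *Given a partition $\pi=\{0=t_0<\dots<t_n=T\}$, set*

$$\phi^\pi(t,x)=\vartheta_t^{t_i,x},\qquad\psi^\pi(t,x)=\eta_t^{t_i,x}-\eta_t^{t_i,0}\qquad\text{for }t\in(t_i,t_{i+1}].$$

*Then $\|\phi^\pi\|_{\mathbb H}^2+\|\psi^\pi\|_{\mathbb H}^2\le k(1+\mathrm E[H^2])$.*

*Proof.* Fix consecutive points $s<r$ of $\pi$ and let $a=\mathrm E[K_r-K_s]$. Define

$$g(x)=X_r^{s,x}-x,\quad u=g',\quad\ell_0=v_{xx}(s,x),\quad\ell_1=v_{xx}(r,x+g(x)),\quad Q(x)=\mathrm E[u^2+(\ell_1-\ell_0)^2].$$

By Lemma 2.1(b), $Q$ is essentially bounded and $\mathrm E[g(x)^2]$ grows at most quadratically.

*Step 1: fixed $x$.* By (2.7) and the chain rule, the derivative of $Y_r^{s,x}-Y_s^{s,x}$ is $y=\ell_1(1+u)-\ell_0$. Differentiate the martingale property of $Y^{s,x}$, and pass to the limit in the first part of (2.5) after dividing by $D_s^2$. For a.e. $x$, we obtain

$$\mathrm E[y\mid\mathcal F_s]=0,\qquad\mathrm E[uy\mid\mathcal F_s]\le-\ell_0\,\mathrm E[u\mid\mathcal F_s].$$

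Both $u$ and $g$ have the form $Z=\int_s^r\vartheta\,\mathrm dS$ with $\vartheta\in\Theta$. For such $Z$, (2.2) gives

$$\mathrm E\big|\mathrm E[Z\mid\mathcal F_s]\big|\le\mathrm E\int_s^r|\langle\vartheta,\lambda\rangle_c|\,\mathrm dB\le(a\,\mathrm E[Z^2]/\kappa)^{1/2}.\tag{3.2}$$

Taking expectations in Lemma 3.1 therefore yields

$$\tfrac{\kappa^4}4Q(x)\le\mathrm E[(1+u)\Phi(\ell_1)-\Phi(\ell_0)]+k\,(aQ(x))^{1/2}.\tag{3.3}$$

*Step 2: a change of variables.* Write $i(x)=\Phi(v_{xx}(r,x))$. We claim that, almost surely,

$$\Big|\int w\,(1+u)\Phi(\ell_1)\,\mathrm dx-\int w\,i\,\mathrm dx+\int w'g\,\Phi(\ell_0)\,\mathrm dx\Big|\le k\int w\,\big(g^2+|gu|+|g||\ell_1-\ell_0|\big)\,\mathrm dx.\tag{3.4}$$

We use that $|w'|+|w''|\le kw$ and that $w(x+z)\le kw(x)$ for $|z|\le1$. Let $I$ be a primitive of $i$. If $f$ is locally absolutely continuous with $\int w(f^2+f'^2)\,\mathrm dx<\infty$, the chain rule and integration by parts give

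$$\mathcal L(f):=\int w\,i(x+f)(1+f')\,\mathrm dx-\int w\,i\,\mathrm dx=-\int w'\,\big(I(x+f)-I(x)\big)\,\mathrm dx .$$

The first two terms in (3.4) equal $\mathcal L(g)$. For $\tilde g=(g\wedge1)\vee(-1)$, we have $|g-\tilde g|\le g^2$, and thus $|\mathcal L(g)-\mathcal L(\tilde g)|\le k\int wg^2\,\mathrm dx$. As $x+\tilde g(x)\to\pm\infty$ for $x\to\pm\infty$, the chain rule for a primitive of $wi$ gives

$$\mathcal L(\tilde g)=\int\big(w(x)-w(x+\tilde g)\big)\,i(x+\tilde g)\,(1+\tilde g')\,\mathrm dx .$$

On $\{|g|<1\}$, the first factor is $-w'g+O(wg^2)$. The product of the other two is $(1+u)\Phi(\ell_1)=\Phi(\ell_0)+O(|u|+|\ell_1-\ell_0|)$. On $\{|g|\ge1\}$, we have $\tilde g'=0$ a.e., so the integrand and $w'g\,\Phi(\ell_0)$ are both $O(wg^2)$. This proves (3.4).

*Step 3: summation.* Let $\mathcal I(t)=\mathrm E\int w\,\Phi(v_{xx}(t,x))\,\mathrm dx$, so that $|\mathcal I|\le k$. Integrate (3.3) against $w$ and insert (3.4). Since $\ell_0$ is $\mathcal F_s$-measurable, (3.2) bounds the expectation of $g\,\Phi(\ell_0)$. Young's inequality then gives

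$$\tfrac{\kappa^4}8\int wQ\,\mathrm dx\le\mathcal I(r)-\mathcal I(s)+ka+k\int w\,\mathrm E[g^2]\,\mathrm dx.$$

By (2.1) and Lemma 2.1(c), $\mathrm E[g(x)^2]\le k\,\mathrm E[v(r,x)-v(s,x)]$. All terms on the right thus telescope over $\pi$, and their sum is at most $k(1+\mathrm E[H^2])$. Finally,

$$\|\partial_x\vartheta^{s,x}\mathbb 1_{(s,r]}\|^2\le\mathrm E[u^2]/\kappa,\qquad\|\partial_x\eta^{s,x}\mathbb 1_{(s,r]}\|^2\le\mathrm E[y^2]\le2Q(x),$$

and Lemma 2.1(c) gives $\|\phi^\pi(\cdot,0)\|^2\le k\,\mathrm E[H^2]$. ∎

## 4. The optimal feedback

Let $(\phi^n,\psi^n)$ correspond to the dyadic partitions of $[0,T]$. By Proposition 3.1, a subsequence converges weakly in $\mathbb H\times\mathbb H$ to some $(\phi,\tilde\psi)$. The $C$-valued fields form a closed convex subset of $\mathbb H$, so $\phi$ is $C$-valued. Write $X^0,Y^0,\eta^0$ for the processes belonging to $(\tau,\xi)=(0,0)$, and define

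$$\psi(t,x)=\eta_t^0+\tilde\psi(t,x)-\tilde\psi(t,X^0_{t-}),\qquad\nu(t,x)=\psi(t,x)+v_x(t-,x)\lambda_t .$$

**Proposition 4.1.** *For every $(\tau,\xi)$, with $X=X^{\tau,\xi}$, we have $\mathrm P_B$-a.e. on $(\tau,T]$*

$$\vartheta_t^{\tau,\xi}=\phi(t,X_{t-}),\qquad\eta_t^{\tau,\xi}=\psi(t,X_{t-}),\qquad\eta_t^{\tau,\xi}+Y^{\tau,\xi}_{t-}\lambda_t=\nu(t,X_{t-}).\tag{4.1}$$

*Proof.* Let $t^n$ be the last point of the $n$th partition strictly before $t$. On $\{t^n\ge\tau\}$, Lemma 2.1(a) shows that the solution at time $t$ is the one restarted from $(t^n,X_{t^n})$. Approximating $X_{t^n}$ by simple random variables and using Lemma 2.1(b) and continuity in $x$, we obtain there

$$\vartheta_t^{\tau,\xi}=\phi^n(t,X_{t^n}),\qquad\eta_t^{\tau,\xi}-\eta_t^0=\psi^n(t,X_{t^n})-\psi^n(t,X^0_{t^n}).$$

Consider the predictable set $E_R=\{t>\tau+1/R,\ \sup_{\tau\le s<t}(|X_s|+|X^0_s|)\le R\}$. For large $n$, (3.1) gives on $E_R$

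$$|\vartheta_t^{\tau,\xi}-\phi^n(t,X_{t-})|_c\le(1+R^2)\,\Lambda_t(\phi^n)\,|X_{t^n}-X_{t-}|^{1/2}.$$

The factors $\Lambda(\phi^n)$ are bounded in $L^2(\mathrm P_B)$, and the last factor tends to $0$ boundedly. So the left-hand side tends to $0$ in $L^1(\mathrm P_B)$ on $E_R$.

On the other hand, $f\mapsto\mathbb 1_{E_R}f(\cdot,X_-)$ is a bounded linear map from $\mathbb H$ to $\Theta$. Hence $\phi^n(\cdot,X_-)$ converges weakly on $E_R$ to $\phi(\cdot,X_-)$ along our subsequence. Letting $R\to\infty$ proves the first identity. The second follows in the same way, and the third from (2.7). ∎

Thus the optimal wealth solves (1.1). The converse is not a consequence of regularity when there are jumps. For instance, if $S$ is a compensated Poisson process, the equation $\mathrm dX=-|X_-|^{2/3}\mathrm dS$ has several solutions starting at $0$, although its coefficient is locally in $H^1$. We show instead that every solution of (1.1) is optimal, by estimating the cost of deviating from $\phi$.

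Let $X$ be adapted and RCLL on $[\tau,T]$. Call a stopping time $\sigma\ge\tau$ *tame* for $X$ if $X_-$, $X^0_-$ and $Y^0_-$ are bounded on $(\tau,\sigma]$. There are tame times increasing stationarily to $T$. By (2.7), $|v_x(t-,x)|\le|Y^0_{t-}|+|x-X^0_{t-}|$. So for tame $\sigma$ and every $R$,

$$\mathrm E\int_\tau^\sigma\sup_{|x|\le R}\big(|\phi(t,x)|_c^2+|\nu(t,x)|_c^2\big)\,\mathrm dB_t<\infty.\tag{4.2}$$

**Proposition 4.2.** *Let $\vartheta\in\Theta$ be arbitrary, let $X=\xi+\int_\tau^\cdot\vartheta\,\mathrm dS$ with $\xi\in L^2(\mathcal F_\tau)$, and set $e_t=\vartheta_t-\phi(t,X_{t-})$. If $\sigma$ is tame for $X$, then*

$$0\le\mathrm E[v(\sigma,X_\sigma)-v(\tau,\xi)]-\mathrm E\int_\tau^\sigma\langle e_t,\nu(t,X_{t-})\rangle_c\,\mathrm dB_t\le k\,\|e\mathbb 1_{(\tau,\sigma]}\|^2.\tag{4.3}$$

*Proof.* We follow $X$ with an optimal wealth process, which is restarted whenever the two differ by more than $\varepsilon\in(0,1)$. Set $\tau_0=\tau$, let $X^i$ and $Y^i$ belong to the problem for $(\tau_i,X_{\tau_i})$, and define

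$$\tau_{i+1}=\inf\{t>\tau_i:|X_t-X_t^i|>\varepsilon\}\wedge\sigma .$$

On $(\tau_i,\tau_{i+1}]$, put $\bar X_t=X^i_{t-}$ and $\bar e_t=\vartheta_t-\phi(t,\bar X_t)$, and let $\bar e=0$ outside these intervals. Then $|\bar X-X_-|\le\varepsilon$, so $\bar e\in\Theta$ by (4.2). By (4.1),

$$D_i:=X_{\tau_{i+1}}-X^i_{\tau_{i+1}}=\int_{\tau_i}^{\tau_{i+1}}\bar e\,\mathrm dS .$$

We have $|D_i|\ge\varepsilon$ on $\{\tau_{i+1}<\sigma\}$, and $G(\bar e)$ is RCLL. Hence $\tau_i=\sigma$ for large $i$, almost surely.

Lemma 2.1(a) gives $\mathrm E\,v(\tau_{i+1},X^i_{\tau_{i+1}})=\mathrm E\,v(\tau_i,X_{\tau_i})$. Together with (2.6), this yields

$$0\le\mathrm E\big[v(\tau_{i+1},X_{\tau_{i+1}})-v(\tau_i,X_{\tau_i})-Y^i_{\tau_{i+1}}D_i\big]\le\tfrac12\mathrm E[D_i^2].$$

By (2.3), (4.1) and (2.1),

$$\mathrm E[Y^i_{\tau_{i+1}}D_i]=\mathrm E\int_{\tau_i}^{\tau_{i+1}}\langle\bar e_t,\nu(t,\bar X_t)\rangle_c\,\mathrm dB_t,\qquad\mathrm E[D_i^2]\le\|\bar e\mathbb 1_{(\tau_i,\tau_{i+1}]}\|^2/\kappa .$$

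The process $v(\cdot,X)$ is of class (D) by Lemma 2.2. Summing over $i$ thus gives (4.3) with $\bar e$ and $\bar X$ in place of $e$ and $X_-$. Now let $\varepsilon\to0$, using (4.2) and the continuity of $\phi$ and $\nu$ in $x$. ∎

We can now prove the main result.

**Theorem 4.1.** *Suppose that Assumption 2.1 holds, normalise $C$ as in Section 2, and let $H\in L^2(\mathrm P)$. Then the following statements hold.*

(a) *The field $\phi$ is $C$-valued and satisfies $\|\phi\|_{\mathbb H}^2\le k(1+\mathrm E[H^2])$, where $k$ depends only on the market. For $\mathrm P_B$-a.e. $(\omega,t)$, both $\phi(t,\cdot)$ and $\psi(t,\cdot)$ are in $H^1_{\rm loc}(\mathbb R)$, and hence locally Hölder continuous of order $\frac12$.*

(b) *For all $(\tau,\xi)$, the primal and dual optimisers have the feedback form (4.1). Up to a $\mathrm P_B$-null set, $\phi$ and $\psi$ are the only predictable fields, continuous in $x$, with this property.*

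(c) *For every stopping time $\tau$ and $\xi\in L^2(\mathcal F_\tau)$, the equation*

$$X_t=\xi+\int_\tau^t\phi(s,X_{s-})\,\mathrm dS_s,\qquad\tau\le t\le T,$$

*has exactly one adapted RCLL solution, namely $X^{\tau,\xi}$.*

(d) *For $\mathrm P_B$-a.e. $(\omega,t)$, we have $\langle\theta-\phi(t,x),\nu(t,x)\rangle_c\ge0$ for all $x\in\mathbb R$ and $\theta\in C(\omega,t)$.*

*Proof.* Part (a) follows from Proposition 3.1 and (3.1). The first assertion of (b) and existence in (c) are Proposition 4.1.

Let $X$ be any solution in (c), and let $\sigma$ be tame for $X$. Then $\vartheta=\phi(\cdot,X_-)\mathbb 1_{(\tau,\sigma]}$ is in $\Theta(C)$, and (4.3) gives $\mathrm E\,v(\sigma,X_\sigma)=\mathrm E\,v(\tau,\xi)$. So $\vartheta+\vartheta^{\sigma,X_\sigma}$ is optimal for $(\tau,\xi)$, and $X=X^{\tau,\xi}$ on $[\tau,\sigma]$. Letting $\sigma\uparrow T$ proves (c).

Now apply the construction in the proof of Proposition 4.2 to the constant process $X\equiv x\in\mathbb Q$. The resulting $\bar X$ stays within $\varepsilon$ of $x$ and consists of pieces of optimal wealth processes. Hence any other fields as in (b) agree with $\phi$ and $\psi$ along $\bar X$, and (2.4) gives

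$$\langle\vartheta_t-\phi(t,\bar X_t),\nu(t,\bar X_t)\rangle_c\ge0\quad\mathrm P_B\text{-a.e., for each }\vartheta\in\Theta(C).$$

Let $\varepsilon\to0$ and use continuity in $x$. Truncating a Castaing representation of $C$ gives countably many $\vartheta\in\Theta(C)$ whose values are dense in $C(\omega,t)$. This proves (d) and uniqueness in (b). ∎

**Remark 4.1.** Suppose that $\hat X_T$ solves the constrained Markowitz problem of maximising $\mathrm E[X_T]-\frac\gamma2\operatorname{var}[X_T]$, where $\gamma>0$. Since $\operatorname{var}[X_T]=\min_m\mathrm E[(X_T-m)^2]$, it also solves the hedging problem for the constant $H=\mathrm E[\hat X_T]+1/\gamma$. So for all $\gamma$ and all initial capitals, the optimal strategies are given by translates of the single feedback for $H=0$.

## 5. Sharpness of the regularity

Without constraints, the feedback is affine, and one might expect it to be Lipschitz in general. This fails even on time intervals where trading is unconstrained.

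**Theorem 5.1.** *Let $m:(0,\infty)\to(0,\infty)$ satisfy $m(h)=o(\sqrt h)$ as $h\downarrow0$. There is a model with $d=T=2$ satisfying Assumption 2.1, in which $S^1$ is a Brownian motion on $[0,1]$, with the following property. For $\mathrm P\otimes\mathrm dt$-a.e. $(\omega,t)\in\Omega\times(0,1)$, there is some $x$ with*

$$\limsup_{h\downarrow0}\frac{|\phi^1(t,x+h)-\phi^1(t,x)|}{m(h)}=\infty .$$

*In particular, the Hölder exponent $\frac12$ cannot be increased, and $H^1_{\rm loc}$ cannot be replaced by $W^{1,p}_{\rm loc}$ for any $p>2$.*

*Proof.* Let $W$ be a Brownian motion on $[0,1]$, and let $\varepsilon^1,\varepsilon^2$ be standard normal variables revealed at time $2$, all independent. Take the filtration they generate, and set

$$S_t^1=W_{t\wedge1}+(\varepsilon^1-1)\mathbb 1_{\{t=2\}},\qquad S_t^2=\varepsilon^2\mathbb 1_{\{t=2\}},\qquad H=-\varepsilon^2 .$$

The density $\exp(\varepsilon^1-\frac12)$ defines a martingale measure satisfying $R_2(\mathrm P)$. Trading is unconstrained before time $2$. At time $2$, we require $\theta^2+1\ge g(\theta^1)$ for a positive convex $\mathcal F_1$-measurable function $g$ with $g(0)=1$, to be chosen. Then

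$$v(1,x)=\min_{a\in\mathbb R}\big\{\tfrac12(x-a)^2+Q(a)\big\},\qquad Q(a)=\tfrac12\big(a^2+g(a)^2\big).$$

Choose $h_n\downarrow0$ in $(0,1]$ with $m\le4^{-n}\sqrt{h_n}$ on $[h_n,2h_n]$. Let $\gamma=\sum_{n\ge1}2^{-n}h_n^{-1/2}\mathbb 1_{(0,h_n]}$, so that $\|\gamma\|_{L^2}\le1$. With a jointly measurable version of $\Xi_t(z)=\int_0^t\gamma(z-s)\,\mathrm dW_s$ and a constant $\epsilon\in(0,\frac14]$, define

$$\zeta(y)=\tfrac12y+\epsilon\int_0^y\sin\Xi_1(z)\,\mathrm dz .$$

We specify $g$ by $Q(0)=\frac12$ and $Q'=\zeta^{-1}$, and check that it is convex for small $\epsilon$. Note that $\Xi_1$ vanishes outside $[0,2]$. On $(-\infty,0]$, we have $g(a)=\sqrt{1+a^2}$. On $[0,2]$, the function $g$ and its first two derivatives differ from those of $\sqrt{1+a^2}$ by $O(\epsilon)$, uniformly in $\omega$. On $[2,\infty)$, the function $g^2$ is a quadratic polynomial with coefficients $O(\epsilon)$-close to those of $1+a^2$. So for small $\epsilon$, the $C^1$-function $g$ is positive and convex.

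The inverse of $v_x(1,\cdot)$ is $y\mapsto y+\zeta(y)$. The martingale $X_t(y)=\mathrm E[y+\zeta(y)\mid\mathcal F_t]$ is a wealth process on $[0,1]$. It is optimal, because $v(1,\cdot)$ is convex, $v_x(1,X_1(y))=y$ is constant, and all gains on $[0,1]$ have mean zero. Put $E_t(z)=\exp(-\frac12\int_t^1\gamma(z-s)^2\mathrm ds)$. Then

$$X_t(y)=\tfrac32y+\epsilon\int_0^yE_t(z)\sin\Xi_t(z)\,\mathrm dz,$$

which has slope in $[1,2]$. Itô's formula, the stochastic Fubini theorem and Theorem 4.1(b) give

$$\phi^1(t,X_t(y))=\epsilon\int_0^y\gamma(z-t)\,\Upsilon_t(z)\,\mathrm dz,\qquad\Upsilon_t(z):=E_t(z)\cos\Xi_t(z).$$

For a.e. $(\omega,t)$, this holds for all rational $y$, and then for all $y$ by continuity.

Fix $t\in(0,1)$. The map $z\mapsto\Upsilon_t(z)$ is continuous in $L^1(\mathrm P)$, and $\Upsilon_t(t)\ne0$ a.s. since $\Xi_t(t)$ is a centred Gaussian variable. As $\gamma\ge0$, we get

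$$\frac{\int_0^{h_n}\gamma(z)\Upsilon_t(t+z)\,\mathrm dz}{\int_0^{h_n}\gamma(z)\,\mathrm dz}\longrightarrow\Upsilon_t(t)$$

in $L^1(\mathrm P)$, and almost surely along a subsequence. The denominator is at least $2^{-n}\sqrt{h_n}$, whereas $m(X_t(t+h_n)-X_t(t))\le4^{-n}\sqrt{h_n}$. This proves the assertion with $x=X_t(t)$. The last statement follows by taking $m(h)=\sqrt h/(1+|\log h|)$ and using Morrey's embedding. ∎

## 6. The Bellman equation

It remains to express $\phi$ through the value field and the characteristics of $S$. The normalisations of Section 2 stay in force.

### 6.1. Formulation of the equation

Let $\mu$ be the jump measure of $S$ and $F_t(\mathrm dz)\,\mathrm dB_t$ its compensator. Let $\int\tilde c\,\mathrm dB$ be the bracket of the continuous martingale part of $S$. The compensator of $[\theta^\top S]$ has density $|\theta|_c^2+\langle\theta,\lambda\rangle_c^2\Delta B$, and $\Delta K$ is bounded. Therefore,

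$$|\theta|_c^2\le\theta^\top\tilde c\,\theta+\int(\theta^\top z)^2F(\mathrm dz)\le k|\theta|_c^2.\tag{6.1}$$

Call a real predictable field *locally dominated* if, for each $R$, its absolute value for $|x|\le R$ is bounded by a predictable process $\rho_R$ with $\int_0^T\rho_R\,\mathrm dB<\infty$ a.s.

**Definition 6.1.** A field $f(\omega,t,x)$, adapted and RCLL in $t$ and differentiable in $x$, is *admissible* if the following conditions hold.

(i) The difference quotients of $f_x(t,\cdot)$ lie in $[\kappa_f,1]$ for some constant $\kappa_f>0$. The process $f(\cdot,0)$ is of class (D), and $\sup_t|f_x(t,0)|\in L^2(\mathrm P)$.

(ii) There is a locally dominated predictable field $\alpha$ such that $f(\cdot,x)-\int\alpha(\cdot,x)\,\mathrm dB$ is a local martingale for each $x$.

Two further predictable fields are attached to such an $f$. The first describes its covariation with $S$. Stop so that $\int\rho_R\,\mathrm dB$ is bounded. Then $f(\cdot,x)-f(\cdot,0)$ is bounded in $\mathcal H^2(\mathrm P)$ uniformly in $|x|\le R$. If $\zeta^x$ is the Kunita–Watanabe integrand of its martingale part, then $[S,f(\cdot,x)-f(\cdot,0)]$ has compensator $\int c\,b(\cdot,x)\,\mathrm dB$, where

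$$b(t,x)=\zeta_t^x+\lambda_t\big(\alpha(t,x)-\alpha(t,0)\big)\Delta B_t .$$

The stopped processes $b(\cdot,x)$ form a bounded, strongly measurable family in $\Theta$, so $b$ can be chosen as a predictable field.

The second field describes the jumps. Let $q(t,z,x)$ be the conditional expectation of $f_x(t,x)-f_x(t,0)$ given $\mathcal P\otimes\mathcal B(\mathbb R^d)$ under the measure $\mathrm P\otimes\mu$; see [8, Section III.3]. Defining it first for rational $x$, we choose it with difference quotients in $[\kappa_f,1]$. We then set

$$\mathfrak h^0(t,x,\theta)=f_x(t-,x)\langle\theta,\lambda_t\rangle_c+\tfrac12f_{xx}(t-,x)\,\theta^\top\tilde c_t\theta+\int\!\!\int_0^{\theta^\top z}\big(q(t,z,x+y)-q(t,z,x)\big)\,\mathrm dy\,F_t(\mathrm dz).$$

By (6.1), this is finite, continuously differentiable and strictly convex in $\theta$ on the range of $c$.

**Definition 6.2.** An admissible field $f$ *solves the Bellman equation* if $b$ has a weak $x$-derivative $\beta$ with $|\beta|_c^2$ locally dominated, $f(T,x)=\frac12(x-H)^2$, and

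$$\alpha(t,x)+\min_{\theta\in C(\omega,t)}\mathfrak h(t,x,\theta)=0\quad\mathrm P_B\otimes\mathrm dx\text{-a.e.},\qquad\mathfrak h:=\mathfrak h^0+\langle\theta,\beta\rangle_c.\tag{6.2}$$

The solution is *regular* if the minimum is attained a.e. at a $C$-valued predictable field $\phi^f$ which is continuous in $x$ and has $|\phi^f|_c^2$ locally dominated.

### 6.2. Existence and uniqueness

The Itô–Wentzell formula does not apply to admissible fields, but a smoothed version does.

**Lemma 6.1.** *Let $f$ be admissible, $\chi\in C_c^\infty(\mathbb R)$, $\vartheta\in\Theta$ and $G=G(\vartheta)$. Then $U_t=\int f(t,y+G_t)\chi(y)\,\mathrm dy$ is a special semimartingale of class (D). Its drift has the $B$-density*

$$\int\Big(\chi(x-G_{t-})\big(\alpha(t,x)+\mathfrak h^0(t,x,\vartheta_t)\big)-\chi'(x-G_{t-})\langle\vartheta_t,b(t,x)\rangle_c\Big)\,\mathrm dx.\tag{6.3}$$

*Proof.* The class (D) property follows from Definition 6.1(i). Subtracting $f(\cdot,0)$, we may assume that $f(\cdot,0)=0$, so that $|f(t,x)|\le|xf_x(t,0)|+x^2/2$. Stop so that $G_-$ and $f_x(t-,0)$ are bounded. Then $\chi(x-G_-)$ vanishes for $|x|$ larger than some $R$, and we stop further so that $\int\rho_R\,\mathrm dB$ is bounded. For fixed $x$, Itô's formula and the product rule give

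$$\mathrm d\big(f(t,x)\chi(x-G_t)\big)=\chi\,\mathrm df-\chi'\,\big(f_-\,\mathrm dG+\mathrm d[G,f]\big)+\tfrac12\chi''f_-\,\vartheta^\top\tilde c\,\vartheta\,\mathrm dB+f(t,x)\,r_t(x).$$

Here $\chi,\chi',\chi''$ on the right are evaluated at $x-G_{t-}$, and the last term is summed over the jumps of $G$, with

$$r_t(x)=\chi(x-G_t)-\chi(x-G_{t-})+\chi'(x-G_{t-})\Delta G_t .$$

The other terms vanish for $|x|>R$ and are bounded in $\mathcal H^1(\mathrm P)$ uniformly in $x$. Distinguishing $|\Delta G|\le1$ from $|\Delta G|>1$, we see that $\int|f(t,x)r_t(x)|\,\mathrm dx$ is at most a constant times

$$|\Delta G_t|^2+|f_x(t,0)|\,\big(|\Delta G_t|\wedge|\Delta G_t|^2\big).$$

The sum of these bounds is integrable, because $f_x(t,0)$ is bounded strictly before the stopping time and square-integrable at that time. We may therefore take expectations at stopping times and integrate over $x$. Moreover,

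$$\int f(t,x)r_t(x)\,\mathrm dx=\int\chi(x-G_{t-})\big(f(t,x+\Delta G_t)-f(t,x)-f_x(t,x)\Delta G_t\big)\,\mathrm dx .$$

Compensating these jumps produces the last term of $\mathfrak h^0$. Integrating by parts in the two terms containing $f_-$ produces the first two. ∎

**Theorem 6.1.** *Suppose that Assumption 2.1 holds, normalise $C$ as in Section 2, and let $H\in L^2(\mathrm P)$. Then $v$ is the unique regular solution of the Bellman equation. For $\mathrm P_B\otimes\mathrm dx$-a.e. $(\omega,t,x)$, the feedback $\phi(t,x)$ is the unique minimiser in (6.2).*

*Proof. Step 1: $v$ is admissible.* Condition (i) follows from Lemma 2.2 and (2.7). Apply (4.3) with $\vartheta=0$. It shows that the Doob–Meyer compensator of $v(\cdot,x)$ has a $B$-density $\alpha(\cdot,x)$ with

$$0\le\alpha(t,x)\le\sup_{|y|\le R}\big(|\phi(t,y)|_c|\nu(t,y)|_c+k|\phi(t,y)|_c^2\big)\quad\text{for }|x|\le R.$$

Up to a tame time, this bound is $\mathrm P_B$-integrable, and the integral of $\alpha(\cdot,x)$ over each stochastic interval is continuous in $x$. So $x\mapsto\alpha(\cdot,x)$ is weakly continuous in $L^1(\mathrm P_B)$ there. By Pettis' theorem, it has a jointly measurable version.

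*Step 2: the equation.* Let $\vartheta=\Pi\theta\,\mathbb 1_{\{|\theta|_c\le n\}}$ with $\theta\in\mathbb Q^d$ and $n\in\mathbb N$. Apply (4.3) to $X=y+G(\vartheta)$ on arbitrary stochastic intervals before a tame time, and integrate against $\chi(y)\ge0$. This gives two-sided bounds for the density (6.3), valid $\mathrm P_B$-a.e. We use a countable dense family of such $\chi$. Outside one $\mathrm P_B$-null set, we obtain for all $\theta\in\mathbb Q^d$, in the sense of distributions in $x$,

$$0\le\alpha+\mathfrak h^0(\theta)+\partial_x\langle\theta,b\rangle_c-\langle\theta-\phi,\nu\rangle_c\le k|\theta-\phi|_c^2 .$$

All terms except $\partial_xb$ are locally bounded functions of $x$. Hence $\beta=\partial_xb$ is a function too. For a.e. $x$, the inequalities then hold for all $\theta$ by continuity. Considering $\theta$ near $\phi$ yields

$$\alpha+\mathfrak h(\phi)=0,\qquad\nabla_\theta\mathfrak h(\phi)=c\,\nu .$$

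By Theorem 4.1(d) and strict convexity, $\phi$ is the unique minimiser of $\mathfrak h$ over $C$, and (6.2) follows. Written out, the gradient identity is

$$c\,\psi=c\,\beta+v_{xx}(t-,x)\,\tilde c\,\phi+\int z\,\big(q(t,z,x+\phi^\top z)-q(t,z,x)\big)\,F(\mathrm dz).$$

With (6.1), this gives a predictable version of $\beta$ with $|\beta|_c\le|\psi|_c+k|\phi|_c$. So $v$ is a regular solution.

*Step 3: every solution $f$ satisfies $f\le v$.* Fix $(s,x)$. Let $\chi$ be a smooth probability density, symmetric about $x$ and supported in $[x-\varepsilon,x+\varepsilon]$. For $X=x+G(\vartheta)$, we then have

$$0\le U_t-f(t,X_t)\le\varepsilon^2/2.\tag{6.4}$$

For $\vartheta=\vartheta^{s,x}$, the density (6.3) is nonnegative by (6.2), so $U$ is a submartingale. Letting $\varepsilon\to0$ gives $f(s,x)\le v(s,x)$.

*Step 4: every regular solution satisfies $f\ge v$.* Fix $R>|x|+1$. Choose a stopping time $\sigma_R\ge s$ with $\mathrm P[\sigma_R<T]\le1/R$ such that

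$$\rho_t:=\operatorname*{ess\,sup}_{|y|\le R+2}\big(|\phi^f(t,y)|_c+|\beta(t,y)|_c+|f_x(t-,y)\lambda_t|_c\big)$$

is in $L^2(\mathrm P_B)$ on $(s,\sigma_R]$. Starting from $\tau_0=s$ and $X_s=x$, hold $\vartheta_t=\phi^f(t,X_{\tau_i})$ until the first time $\tau_{i+1}$ at which $X$ has moved more than $\varepsilon<1$ from $X_{\tau_i}$. Stop trading at the first time $\sigma$ at which $|X|>R$ or $\sigma_R$ is reached. As in the proof of Proposition 4.2, this takes finitely many steps and defines $\vartheta\in\Theta(C)$.

On $(s,\sigma]$, the density (6.3) is an average of $\mathfrak h(t,y,\vartheta_t)-\mathfrak h(t,y,\phi^f(t,y))$ over points $y$ within $2\varepsilon$ of the current $X_{\tau_i}$. By (6.1), it is at most

$$k\rho_t\,\sup\{|\phi^f(t,y)-\phi^f(t,y')|_c:\ |y|,|y'|\le R+2,\ |y-y'|\le2\varepsilon\}.$$

This bound tends to $0$ in $L^1(\mathrm P_B)$ on $(s,\sigma_R]$ as $\varepsilon\to0$. By (6.4), we can thus choose $\varepsilon=\varepsilon(R)$ with

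$$\mathrm Ef(\sigma,X_\sigma)\le\mathrm Ef(s,x)+1/R.\tag{6.5}$$

Uniform convexity gives $f(t,y)\ge\kappa_fy^2/4-Z_t$, where $Z=|f(\cdot,0)|+f_x(\cdot,0)^2/\kappa_f$ is of class (D). So $X_T=X_\sigma$ is bounded in $L^2(\mathrm P)$ uniformly in $R$. By (2.1) and (2.2), so is $\sup_t|X_t|$, and hence $\mathrm P[\sigma<T]\to0$ as $R\to\infty$. Now (6.5) implies that

$$\limsup_{R\to\infty}\ \tfrac12\mathrm E\big[(X_T-H)^2\mathbb 1_{\{\sigma=T\}}\big]\le\mathrm Ef(s,x).$$

Along a subsequence, $X_T-H$ and $(X_T-H)\mathbb 1_{\{\sigma=T\}}$ have the same weak limit in $L^2(\mathrm P)$. This limit is the error of a feasible strategy for $(s,x)$, because the attainable set is closed and convex. Weak lower semicontinuity gives $\mathrm Ev(s,x)\le\mathrm Ef(s,x)$, and $f=v$ by Step 3. ∎

**Remark 6.1.** If $S$ is continuous, then $\tilde c=c$ and $F=0$. Theorem 6.1 then gives, for a.e. $x$,

$$\phi(t,x)=\operatorname{Proj}_{C(\omega,t)}\Big(-\frac{v_x(t-,x)\lambda_t+\beta(t,x)}{v_{xx}(t-,x)}\Big),$$

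where the projection is taken for $|\cdot|_c$. Theorem 4.1 says that this expression has a Hölder continuous version, even though $v_{xx}$ and $\beta$ are only known to be measurable.

### 6.3. Related work

Our starting point is [5], which provides the framework, the existence of optimal strategies and the relation between primal and dual optimisers. For complete Itô process models, such a duality was obtained earlier by Labbé and Heunis [12]. Both papers describe the optimiser for one given initial capital. Theorem 4.1(d) extends the local relation in [5, Theorem 5.2(c)] to all levels of wealth at once.

Earlier feedback results for quadratic hedging in semimartingale models rest on a finite-dimensional form of the value field. It is quadratic without constraints, as in Černý and Kallsen [3] and Jeanblanc, Mania, Santacroce and Schweizer [9]. It is piecewise quadratic for cones and constant claims, as in [6] and, for Itô processes, Hu and Zhou [7]. The results in [3], [6] and in Černý and Czichowsky [2] use a larger class of strategies and do not need $R_2(\mathrm P)$. Our proof does need it, through the constant $\kappa$, so our theorems do not contain theirs.

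For constraints which are not cones, the closest feedback result that we know is due to Miao and Bai [14]. They treat a scalar control in an interval, with deterministic coefficients and one Brownian motion. Their PDE methods give finer information in that case, including the free boundaries, and bounds like those in Lemma 2.2 also appear there.

Stochastic Bellman equations go back to Peng [15]. Mania and Tevzadze [13] derive one for unconstrained hedging with continuous prices, under regularity assumptions on the value field. Qiu [16] proves existence and uniqueness of viscosity solutions for a large class of nonlinear problems in Brownian filtrations. We use convexity and the one-dimensional state in an essential way. In return, we allow jumps and obtain a continuous feedback with a well-posed closed-loop equation.

As for methods, controlling martingale increments by a special function as in Lemma 3.1 follows the approach of Burkholder [1]. The integral $\int\sqrt{v_{xx}}\,\mathrm dx$ is the length of the graph of $v_x$ for the indefinite metric $\mathrm dx\,\mathrm dy$, which appears in optimal transport in Kim, McCann and Warren [10]. Testing against translated smooth functions in Lemma 6.1 is in the spirit of Krylov [11].
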